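\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Adapted optimal controls for $G$-neutral stochastic equations: existence for a scalar state without delay, and a rank criterion for linear systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a control problem under $G$-expectation has an optimal relaxed control that is adapted to the $G$-Brownian motion itself. We prove existence for scalar neutral equations that involve only the present value of the state, with uncontrolled neutral and diffusion terms, a contractive neutral term, and otherwise bounded data that are Lipschitz in the state. Neither convexity nor ellipticity is needed, and the drift and the costs may be arbitrary Borel functions of the past of the noise. The optimal state is the pointwise upper limit of suitable nearly optimal states. We then show that existence can fail, for every nonzero $G$ and with smooth deterministic data, once the neutral term contains a delay or the state is two-dimensional. The second example disproves a published existence theorem. For linear neutral systems with one delay, additive noise and controls in a ball, we give a rank condition that is necessary and sufficient for existence under all bounded Lipschitz random costs.
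\end{abstract}

\section{Introduction}

Peng's $G$-expectation \cite{peng} models a Brownian noise $B$ whose volatility is only known to lie in a given set. It has the form $\hE=\sup_{\PP\in\cP}E^{\PP}$, where the family $\cP$ is in general not dominated by any measure \cite{dhp}. Dynamic programming and maximum principles are available for control problems under $\hE$; see \cite{hjy,bmop}. This paper concerns the existence of an optimal control. We consider the neutral equation
\begin{equation}\label{intro}
d\left[X(t)-Q(t,X_t)\right]=b(t,X_t,u(t))\,dt+\gamma(t,X_t,u(t))\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t ,
\end{equation}
where $X_t$ is the segment of the path that ends at $t$, and the cost
\[
J(u)=\hE\Big[\int_0^T\cL(t,X_t,u(t))\,dt+\Psi(X_T)\Big].
\]
A control, strict or relaxed, is a single non-anticipative function of $B$, and it has to serve under all $\PP\in\cP$ at once.

Redjil and Choutri \cite[Theorem 4.2]{rc} state that an optimal relaxed control exists in every dimension, for equations without delay or neutral term. Elgroud, Boutabia, Redjil and Kebiri \cite{ebrk} state the same for the scalar equation (\ref{intro}). Their Lipschitz conditions are written with $|x(0)-y(0)|$, so their coefficients depend on $X_t$ only through $X(t)$. Delay equations are considered in \cite{ke}.

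The arguments of \cite{rc,ebrk} apply the compactness method of \cite{enj} under each $\PP$ and then pass to the supremum. Neither step is justified. A limit in law of adapted controls need not be a function of $B$, and minimizers under the separate measures do not give a minimizer of the supremum. Nothing in these arguments uses the dimension of the state, and we show that their conclusion is false in dimension two.

The other usual tools do not settle the question. Veretennikov's theorem \cite{ver} turns feedbacks into adapted controls, but it needs a Markovian problem with nondegenerate classical noise. In convex problems without a dominating measure one can average a minimizing sequence with a medial limit, as in \cite{bkn}. Our problem is not convex, and the existence of medial limits cannot be proved from the usual axioms of set theory \cite{larson}.

We prove three results.

\begin{enumerate}
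\item \emph{Existence} (Theorem \ref{main}). Suppose that the state is scalar, that only its present value enters, and that the boundedness, Lipschitz and integrability assumptions $(A_1)$--$(A_3)$ below hold. Then an optimal relaxed control exists, and its cost is the infimum over strict controls. The drift and the costs need only be Borel in $(t,\omega)$, the noise may have any dimension and may be degenerate, and no additional axiom is used. To our knowledge this includes the first proof of the assertion of \cite{ebrk}.

\item \emph{Non-existence} (Theorem \ref{counter}). For every nonzero $G$, an arbitrarily small neutral term $Q(t,X(t-1))$ can destroy existence, although all data are smooth, bounded and deterministic. A second state coordinate can do the same, so \cite[Theorem 4.2]{rc} is false as stated. The diffusion coefficient is degenerate in both examples.

\item \emph{A criterion} (Theorem \ref{rank}). Let $G\neq0$ and $0<\tau<T$, and consider in $\R^n$, with controls in a ball,
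\begin{equation}\label{linear}
d\left[X(t)-A_{-1}X(t-\tau)\right]=\left[A_0X(t)+A_1X(t-\tau)+Du(t)\right]dt+\Sigma\,dB_t .
\end{equation}
Every bounded random cost that is Lipschitz in the present state and continuous in the control has an optimal relaxed control if and only if
\begin{equation}\label{rankcond}
\operatorname{rank}\,[D,\,A_0D]\le1\qquad\text{and}\qquad A_{-1}D=A_1D=0 .
\end{equation}
\end{enumerate}

The existence proof uses the order of the real line in place of compactness. We single out controls that remain nearly optimal at intermediate times under every $\PP$. We show that the maximum of two such states is close to a third one, uniformly in $\PP$. It follows that $\limsup_n X^n(t)$ is an optimal state for a suitable sequence $X^n$. An upper limit requires no subsequence, so it is the same process under all $\PP$.

Several ingredients come from elsewhere. Under one probability measure, the stability of scalar controlled states under maxima is used by Dianetti, Ferrari, Fischer and Nendel \cite{dffn}. Our nearly optimal controls follow a guide in the manner of Krasovskii and Subbotin \cite{ks}, and our cutoff function is that of Yamada and Watanabe \cite{yw}. The negative results encode the two-point form of Tsirelson's equation \cite{tsi,yor} in a control problem.

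\textbf{Motivation:} The example in \cite{ebrk} is a particle in a fluid whose noise intensity is uncertain. Let a bounded force act on such a particle, which moves on a line with linear friction. If only the velocity is penalized, an optimal relaxed force exists for every bounded Lipschitz random cost. If the position may also be penalized, the rank in (\ref{rankcond}) is two, and some such costs have no optimal force. The same happens if the fluid acts on the velocity through a delayed linear term, however weak.

Section \ref{prelim} collects the tools. Section \ref{form} sets up the scalar problem and proves existence. Section \ref{non} contains the counterexamples and the criterion.

\section{Preliminaries}\label{prelim}

Let $\Omega$ be the space of continuous paths $\omega:[0,\infty)\to\R^d$ with $\omega(0)=0$. Let $B$ be the canonical process, $\mathbb{F}=(\cF_t)$ its raw filtration, and $\cF_t^*$ the universal completion of $\cF_t$. Fix a nonempty compact convex set $\Gamma$ of nonnegative symmetric matrices, and put $G(M)=\frac12\max_{a\in\Gamma}\operatorname{tr}(aM)$. Let $\cP$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with derivative in $\Gamma$. This set is convex. We write $\hE=\sup_{\PP\in\cP}E^{\PP}$.

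A set is \emph{polar} if it is null for every $\PP\in\cP$, and a property holds \emph{quasi surely} (q.s.) if it holds outside a polar set. By \cite{kar}, there is one $\mathbb{F}$-progressive $\Gamma$-valued process $(a_t)$ with $d\langle B\rangle_t=a_t\,dt$ under every $\PP\in\cP$.

As in \cite{rc,ebrk}, controls are adapted to the filtration $\mathbb{F}^{\cP}$ given by
\[
\widehat{\cF}_t^{\cP}=\bigcap_{\PP\in\cP}\big(\cF_t^{\PP}\vee\mathcal{N}_{\cP}\big),
\]
where $\cF_t^{\PP}$ is the $\PP$-completion of $\cF_{t+}$ and $\mathcal{N}_{\cP}$ is the class of polar sets. It contains $\cF_t^*$. We call a random variable \emph{known at $t$} if, for each $\PP\in\cP$, it is $\PP$-a.s.\ equal to an $\cF_t$-measurable variable. The value at $t>0$ of a continuous $\mathbb{F}^{\cP}$-adapted process is known at $t$.

A function $\theta$ on $\Omega$ is \emph{upper semianalytic} if all the sets $\{\theta>c\}$ are analytic. This class contains the Borel functions. It is stable under sums, countable infima, and gluing along countable Borel partitions \cite[Chapter 7]{bs}. Let $\omega\otimes_t\omega'$ be the path that follows $\omega$ up to $t$ and then has the increments of $\omega'$.

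\begin{proposition}\label{nvh}
(\cite[Theorem 2.3 and Proposition 3.1]{nvh}) Let $\theta$ be bounded and upper semianalytic. Then $\hE_t[\theta](\omega):=\sup_{\PP\in\cP}E^{\PP}[\theta(\omega\otimes_t\cdot)]$ is upper semianalytic and $\cF_t^*$-measurable. For every $\PP\in\cP$,
\[
\hE_t[\theta]=\operatorname*{ess\,sup}\big\{E^{\PP'}[\theta\mid\cF_t]:\ \PP'\in\cP,\ \PP'=\PP\text{ on }\cF_t\big\}\qquad\PP\text{-a.s.}
\]
\end{proposition}

Controls need not be Borel, so we use the following consequence.

\begin{lemma}\label{paste}
Let $(\theta_q)_{q\in\mathbb{Q}}$ be uniformly bounded and upper semianalytic. Let an event $H$, a bounded variable $\zeta$ and a $\mathbb{Q}$-valued variable $x$ be known at $t$. Then
\[
\hE\big[1_H(\zeta+\theta_x)\big]\ge\hE\big[1_H\big(\zeta+\hE_t[\theta_q]\big|_{q=x}\big)\big].
\]
\end{lemma}

\begin{proof}
Fix $\PP\in\cP$, and take $\cF_t$-measurable $\PP$-versions $H',\zeta',x'$. They are also versions under any $\PP'\in\cP$ that equals $\PP$ on $\cF_t$. Indeed, $\cF_t$-measurable versions under $(\PP+\PP')/2\in\cP$ agree with them $\PP$-a.s., hence $\PP'$-a.s.

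Apply Proposition \ref{nvh} to $\theta=1_{H'}(\zeta'+\theta_{x'})$. The family in the essential supremum is directed upwards, because two of the measures $\PP'$ can be glued along an event of $\cF_t$. So $\sup_{\PP'}E^{\PP'}[\theta]=E^{\PP}[\hE_t[\theta]]$. Now take the supremum over $\PP$.
\end{proof}

\medskip
Fix $T>0$, and call the times $k2^{-n}T\in[0,T]$ \emph{dyadic}. Let $\A$ be a compact metric space. Let $\mathcal{V}$ be the countable set of step functions on $[0,T]$ with dyadic jump times and values in a fixed countable dense subset of $\A$. We use two more classical facts.

\begin{itemize}
\item \emph{Deterministic chattering} \cite[Chapter IV]{warga}. Let $g:[s,t]\times\A\to\R^2$ be bounded, measurable in time and continuous on $\A$. For every measurable family $(m_r)$ of probability measures, $\int_s^t\int_\A g(r,\xi)\,m_r(d\xi)\,dr$ is in the closure of $\{\int_s^tg(r,v_r)\,dr:v\in\mathcal{V}\}$.
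\item \emph{Measurable minimization} \cite[Theorem 18.19]{ab}. Let a function be measurable in a parameter and continuous on a compact metric space. Its minimizers over a measurable nonempty compact-valued map form again such a map, and this map has a measurable selection.
\end{itemize}

\section{Formulation of the problem and existence}\label{form}

\subsection{Relaxed controls and assumptions}

\begin{definition}
A relaxed control is an $\mathbb{F}^{\cP}$-progressive process $\mu=(\mu_t)$ of probability measures on $\A$. It is strict if $\mu_t=\delta_{u(t)}$. The two classes are denoted by $\mathcal{R}$ and $\mathcal{U}$.
\end{definition}

We write $g(t,x,m)=\int_\A g(t,x,\xi)\,m(d\xi)$. All data may depend on $\omega$, which is omitted. The state is real valued, starts from $x_0\in\R$, and solves
\begin{equation}\label{state}
\begin{split}
d\left[X(t)-Q(t,X(t))\right]={}&b(t,X(t),\mu_t)\,dt+\operatorname{tr}\big(\gamma(t,X(t),\mu_t)\,d\langle B\rangle_t\big)\\
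&+\sigma(t,X(t))\cdot dB_t .
\end{split}
\end{equation}
The cost is
\begin{equation}\label{cost}
J(\mu)=\hE\Big[\int_0^T\cL(t,X(t),\mu_t)\,dt+\Psi(X(T))\Big].
\end{equation}
Throughout this section we assume the following.

\begin{description}
\item[$(A_1)$] The functions $b,\gamma,\sigma,\cL,\Psi$ are bounded, continuous in $\xi$, and Lipschitz in $x$ uniformly in the other variables. For fixed $(x,\xi)$ the first four are $\mathbb{F}$-progressive and $\Psi$ is $\cF_T$-measurable.
\item[$(A_2)$] The process $Q(\cdot,x)$ is continuous and $\mathbb{F}$-adapted, and $|Q(t,x)-Q(t,y)|\le k_0|x-y|$ for a constant $k_0<1$.
\item[$(A_3)$] For each $x$ there is an $\mathbb{F}$-progressive process $I(x)$ that is indistinguishable from $\int_0^\cdot\sigma(s,x)\cdot dB_s$ under every $\PP\in\cP$.
\end{description}

Assumption $(A_3)$ gives the equation a quasi sure meaning. It holds if $\sigma(\cdot,x)$ has c\`adl\`ag paths, by \cite{kar}. It also holds if $\sigma(\cdot,x)$ is in Peng's space $M_G^2(0,T)$, by taking a rapidly convergent sequence of simple integrands. In particular it holds for deterministic $\sigma$.

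The letter $C$ denotes constants that depend only on the data. We put $\|X\|=\hE[\sup_{t\le T}|X(t)|^2]^{1/2}$.

\subsection{Existence and uniqueness of the state}

\begin{lemma}\label{integral}
Let $X$ be continuous and $\mathbb{F}^{\cP}$-adapted. Then $\int_0^\cdot\sigma(s,X(s))\cdot dB_s$ has one $\mathbb{F}^{\cP}$-progressive version valid under all $\PP\in\cP$. It can be taken $\mathbb{F}$-progressive if $X$ is $\mathbb{F}$-adapted.
\end{lemma}

\begin{proof}
We follow \cite{kar}. Successive hitting times give an adapted step process $X^n$ with rational values and $|X^n-X|\le2^{-n}$. On each path, the integral of $\sigma(s,X^n(s))$ is a finite sum of increments of the processes $I(q)$. By Doob's inequality and the Borel--Cantelli lemma, these sums converge uniformly to the It\^o integral, almost surely under each $\PP$. Take their upper limit, and replace infinite values by $0$.
\end{proof}

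\medskip
By $(A_2)$, the map $x\mapsto x-Q(t,x)-x_0+Q(0,x_0)$ has an inverse $\Lambda(t,\cdot)$. It is $(1-k_0)^{-1}$-Lipschitz, and $\Lambda(\cdot,y)$ is continuous and $\mathbb{F}$-adapted. Composing the data with $\Lambda$ preserves $(A_1)$, and it preserves $(A_3)$ by Lemma \ref{integral}. After this change of variable, which we keep for the rest of the section, (\ref{state}) becomes
\begin{equation}\label{reduced}
dX(t)=f(t,X(t),\mu_t)\,dt+\sigma(t,X(t))\cdot dB_t,\qquad X(0)=0,
\end{equation}
where $f=b+\operatorname{tr}(\gamma a_t)$.

By Lemma \ref{integral}, the Picard iterates for (\ref{reduced}) do not depend on $\PP$. Their successive differences are summable in $\|\cdot\|$. So each $\mu\in\mathcal{R}$ has a q.s.\ unique continuous adapted state $X^\mu$, and the same holds from any initial time and position. We write
\[
\ell^\mu(t)=\cL(t,X^\mu(t),\mu_t),
\]
and we let $R^\mu(t)$ be the integral of $\ell^\mu$ from the initial time to $t$.

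\subsection{Approximation by strict controls}

Let $h=2^{-n}T\le1$, $t_i=ih$ and $N=2^n$. We first solve a discrete problem in which the controller sees the noise one step ahead. For $q\in\mathbb{Q}$ and a measurable family $m=(m_s)$, put
\[
F_i(q,m)=q+\int_{t_i}^{t_{i+1}}f(s,q,m_s)\,ds+I_{t_{i+1}}(q)-I_{t_i}(q),\qquad
L_i(q,m)=\int_{t_i}^{t_{i+1}}\cL(s,q,m_s)\,ds .
\]
Set $V^h_T=\Psi$, and define backwards
\begin{align*}
U_i(q)&=\inf_{v\in\mathcal{V}}\big\{L_i(q,v)+V^h_{t_{i+1}}(F_i(q,v))\big\},\\
V^h_{t_i}(x)&=\inf_{q\in\mathbb{Q}}\big\{\hE_{t_i}[U_i(q)]+K_i|x-q|\big\},\qquad x\in\R .
\end{align*}
Here $K_N$ is a Lipschitz constant of $\Psi$, and $K_i=K_{i+1}+C_0h(1+K_{i+1})$ for a large constant $C_0$. Thus $K_i\le C$.

\begin{lemma}\label{scheme}
The variables $U_i(q)$ and $V^h_{t_i}(x)$ are upper semianalytic and bounded by $\|\Psi\|_\infty+T\|\cL\|_\infty$. The function $V^h_{t_i}$ is $\cF^*_{t_i}$-measurable and $K_i$-Lipschitz in $x$. Moreover $V^h_{t_i}(q)=\hE_{t_i}[U_i(q)]$ q.s.\ for $q\in\mathbb{Q}$.
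\end{lemma}

\begin{proof}
We use backward induction. For a Borel variable $F$,
\[
V^h_{t_{i+1}}(F)=\inf_{q\in\mathbb{Q}}\big\{V^h_{t_{i+1}}(q)+K_{i+1}|F-q|\big\}
\]
is upper semianalytic. So all assertions but the last follow from Proposition \ref{nvh} and the definitions. Next,
\[
|U_i(q)-U_i(q')|\le Ch(1+K_{i+1})|q-q'|+K_{i+1}\Big|q-q'+\int_{t_i}^{t_{i+1}}\big(\sigma(s,q)-\sigma(s,q')\big)\cdot dB_s\Big| .
\]
Under every $\PP$, the last absolute value has conditional second moment at most $(1+Ch)|q-q'|^2$ given $\cF_{t_i}$. By Proposition \ref{nvh}, the map $q\mapsto\hE_{t_i}[U_i(q)]$ is q.s.\ $K_i$-Lipschitz on $\mathbb{Q}$ if $C_0$ is large enough. This gives the last assertion.
\end{proof}

\medskip
Fix a grid time $t_j$ and $q\in\mathbb{Q}$. In the next two lemmas, states start from $q$ at time $t_j$. Let $x\mapsto[x]\in\mathbb{Q}$ be a Borel map with $|[x]-x|\le h^2$. A \emph{guide} is a sequence
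\[
x_j=q,\quad r_j=0,\qquad x_{i+1}=[F_i(x_i,m^i)],\quad r_{i+1}=r_i+L_i(x_i,m^i),
\]
where the families $m^i$ are random and each $(x_i,r_i)$ is known at $t_i$. The family $m^i$ may use the noise up to $t_{i+1}$. For $\mu\in\mathcal{R}$, put
\[
p_i=\big(X^\mu(t_i)-x_i,\ R^\mu(t_i)-r_i\big),\qquad g=(f,\cL).
\]

\begin{lemma}\label{track}
Suppose that, for all $i\ge j$,
\begin{equation}\label{aim}
p_i\cdot\int_{t_i}^{t_{i+1}}\big(g(s,x_i,\mu_s)-g(s,x_i,m^i_s)\big)\,ds\le0 .
\end{equation}
Then $E^{\PP}[|p_i|^2\mid\cF_{t_j}]\le Ch$ for all $i\ge j$ and all $\PP\in\cP$.
\end{lemma}

\begin{proof}
The increment $p_{i+1}-p_i$ is a sum of three terms. The first is the integral in (\ref{aim}), which is bounded by $Ch$. The second is bounded by $C\int_{t_i}^{t_{i+1}}|X^\mu(s)-x_i|\,ds+h^2$. The third is the It\^o integral of $\sigma(s,X^\mu(s))-\sigma(s,x_i)$, placed in the first coordinate. For $s\in[t_i,t_{i+1}]$,
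\[
E^{\PP}\big[|X^\mu(s)-x_i|^2\mid\cF_{t_i}\big]\le2|p_i|^2+Ch .
\]
Expand $|p_{i+1}|^2$. The product of $p_i$ with the first term is nonpositive, and its product with the third has conditional mean zero. Since $2h^{3/2}|p_i|\le h|p_i|^2+h^2$, we obtain
\[
E^{\PP}\big[|p_{i+1}|^2\mid\cF_{t_i}\big]\le(1+Ch)|p_i|^2+Ch^2 .
\]
As $p_j=0$, the claim follows by iteration.
\end{proof}

\medskip
Write $\chi^\mu=R^\mu(T)+\Psi(X^\mu(T))$ for the total cost from $(t_j,q)$.

\begin{lemma}\label{twosided}
\begin{description}
\item[$(i)$] For every $\mu\in\mathcal{R}$, and every event $H$ and bounded variable $\zeta$ known at $t_j$,
\[
\hE\big[1_H(\zeta+\chi^\mu)\big]\ge\hE\big[1_H\big(\zeta+V^h_{t_j}(q)-C\sqrt h\big)\big].
\]
\item[$(ii)$] There are $u\in\mathcal{U}$ and a guide that satisfy (\ref{aim}) and, for all $\PP\in\cP$,
\begin{equation}\label{guide}
E^{\PP}\big[r_{i+1}+V^h_{t_{i+1}}(x_{i+1})\mid\cF_{t_i}\big]\le r_i+V^h_{t_i}(x_i)+Ch^2 .
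\end{equation}
In particular $E^{\PP}[\chi^u\mid\cF_{t_j}]\le V^h_{t_j}(q)+C\sqrt h$.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ Take the guide with $m^i=\mu$. Then (\ref{aim}) holds with equality, so
\[
E^{\PP}\big[|\chi^\mu-r_N-\Psi(x_N)|\ \big|\ \cF_{t_j}\big]\le C\sqrt h .
\]
Deterministic chattering, applied for each $\omega$, gives
\[
r_{i+1}+V^h_{t_{i+1}}(x_{i+1})\ge r_i+U_i(x_i)-Ch^2 .
\]
By Lemmas \ref{paste} and \ref{scheme}, every bounded $\zeta'$ known at $t_j$ therefore satisfies
\[
\hE\big[1_H\big(\zeta'+r_{i+1}+V^h_{t_{i+1}}(x_{i+1})\big)\big]\ge\hE\big[1_H\big(\zeta'-Ch^2+r_i+V^h_{t_i}(x_i)\big)\big].
\]
Iterate from $i=N-1$ down to $i=j$.

$(ii)$ Enumerate $\mathcal{V}$, and let $m^i$ be its first element that attains $U_i(x_i)$ within $h^2$. Then $(x_i,r_i)$ is $\cF^*_{t_i}$-measurable. Inequality (\ref{guide}) follows from $E^{\PP}[U_i(x_i)\mid\cF_{t_i}]\le V^h_{t_i}(x_i)$.

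Once $u$ is defined before $t_i$, the vector $p_i$ is $\widehat{\cF}^{\cP}_{t_i}$-measurable. For $s\in[t_i,t_{i+1})$, let $u(s)$ be a progressive selection of the minimizers of $\xi\mapsto p_i\cdot g(s,x_i,\xi)$. Then (\ref{aim}) holds whatever $m^i$ turns out to be. The last assertion follows from (\ref{guide}) and Lemma \ref{track}.
\end{proof}

\medskip
For dyadic $t$, define $V_t(x)=\limsup_{h\to0}V^h_t(x)$. This function is bounded, $C$-Lipschitz in $x$ and $\cF_t^*$-measurable, and $V_T=\Psi$.

\begin{proposition}\label{value}
If $t$ is on the grid of step $h$, then $\sup_x|V^h_t(x)-V_t(x)|\le C\sqrt h$ q.s. Moreover
\[
\inf_{u\in\mathcal{U}}J(u)=\inf_{\mu\in\mathcal{R}}J(\mu)=V_0(0).
\]
\end{proposition}

\begin{proof}
Let $t$ be on the grids of steps $h$ and $h'$, and let $q\in\mathbb{Q}$. Take $u$ from Lemma \ref{twosided}$(ii)$ for the step $h$. Apply Lemma \ref{twosided}$(i)$ to it for the step $h'$, with $\zeta=-V^h_t(q)-C\sqrt h$. The left side is at most $0$, so
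\[
\hE\big[1_H\big(V^{h'}_t(q)-V^h_t(q)-C\sqrt h-C\sqrt{h'}\big)\big]\le0 .
\]
Choosing for $H$ the event where the inner bracket is positive shows that this event is polar. Exchange $h$ and $h'$ and use continuity in $x$ to get the first assertion. The second is Lemma \ref{twosided} with $t_j=0$, $q=0$ and $h\to0$.
\end{proof}

\subsection{Existence of an optimal relaxed control}

A nearly optimal control may behave badly under measures that are far from the worst case. We need a stronger property. Put $M=\|\Psi\|_\infty+3T\|\cL\|_\infty$, and write $\Delta_iY=Y(t_{i+1})-Y(t_i)$ on a grid.

\begin{definition}
Let $0<\delta\le1$. A control $\mu\in\mathcal{R}$ is $\delta$-perfect if there are a dyadic grid of step at most $\delta$ and variables $Y(t_i)$, known at $t_i$ and bounded by $M$, such that for all $\PP\in\cP$
\begin{gather}
\max_iE^{\PP}\big|Y(t_i)-V_{t_i}(X^\mu(t_i))\big|\le\delta,\label{P1}\\
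E^{\PP}\sum_i\Big(E^{\PP}\big[\Delta_iY+\Delta_iR^\mu\mid\cF_{t_i}\big]\Big)^+\le\delta .\label{P2}
\end{gather}
\end{definition}

Such controls exist for every $\delta$. Take $u$ from Lemma \ref{twosided}$(ii)$ with $t_j=0$, $q=0$ and $h$ small, and put $Y(t_i)=V^h_{t_i}(x_i)+r_i-R^u(t_i)$. Then (\ref{P1}) follows from Lemma \ref{track} and Proposition \ref{value}, and (\ref{P2}) follows from (\ref{guide}).

The next lemma is the main step, and it relies on the state being scalar.

\begin{lemma}\label{max}
For every $\eps\in(0,1]$ there is $\delta(\eps)\in(0,\eps/2]$ with the following property. If $\mu$ and $\mu'$ are $\delta(\eps)$-perfect, there is an $\eps$-perfect control $\nu$ with
\[
\big\|X^\nu-\max(X^\mu,X^{\mu'})\big\|\le\eps .
\]
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be $\delta$-perfect, with associated processes $X,Y,\ell,R$ and $X',Y',\ell',R'$. By Jensen's inequality, (\ref{P2}) persists on a coarser grid, so we work on the coarser of the two grids. Fix $\eta\in(0,1)$. We bound all errors by $C\eta+C_\eta\sqrt\delta$, with constants that do not depend on $\PP$, $\mu$, $\mu'$ or the grid. Choosing first $\eta$ and then $\delta$ will prove the lemma. We write $E$ for $E^{\PP}$ and $E_i$ for $E^{\PP}[\,\cdot\mid\cF_{t_i}]$.

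\emph{Step 1: the control.} Choose a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[\eta,\infty)$, and
\begin{equation}\label{cutoff}
|z\phi'(z)|+|z^2\phi''(z)|\le\eta .
\end{equation}
For $z>0$ one may take $\phi(z)=\psi(k^{-1}\log(z/\eta))$, where $\psi$ rises smoothly from $0$ to $1$ on $[-1,0]$ and $k$ is large. Put
\[
Z=X-X',\qquad\lambda=\phi(Z),\qquad\nu=\lambda\mu+(1-\lambda)\mu',\qquad W=X'+\int_0^Z\phi(z)\,dz .
\]
Then $|W-\max(X,X')|\le\eta$, and
\begin{equation}\label{close}
|W-X|\le\eta\ \text{ where }\lambda>0,\qquad|W-X'|\le\eta\ \text{ where }\lambda<1 .
\end{equation}
The drift of $Z$ is bounded. Since $\sigma$ is Lipschitz and uncontrolled, $d\langle Z\rangle\le CZ^2\,dt$. By It\^o's formula,
\[
dW=\lambda\,dX+(1-\lambda)\,dX'+\tfrac12\phi'(Z)\,d\langle Z\rangle .
\]
By (\ref{cutoff}) and (\ref{close}), $W$ solves (\ref{reduced}) for the control $\nu$ up to errors of at most $C\eta$ in the drift and in the diffusion coefficient. Gronwall's lemma gives $\|X^\nu-W\|\le C\eta$.

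\emph{Step 2: condition (\ref{P1}).} On the grid put $\widetilde Y=\lambda Y+(1-\lambda)Y'$, so that $|\widetilde Y|\le M$. By (\ref{close}), Step 1 and the Lipschitz continuity of $V$,
\[
E\big|\widetilde Y(t_i)-V_{t_i}(X^\nu(t_i))\big|\le2\delta+C\eta .
\]

\emph{Step 3: condition (\ref{P2}).} Let $\Theta=Y-Y'$ and $\lambda_i=\lambda(t_i)$. Then
\begin{equation}\label{split}
\begin{split}
\Delta_i\widetilde Y+\Delta_iR^\nu={}&\lambda_i(\Delta_iY+\Delta_iR)+(1-\lambda_i)(\Delta_iY'+\Delta_iR')\\
&+\int_{t_i}^{t_{i+1}}\big(\ell^\nu-\lambda_i\ell-(1-\lambda_i)\ell'\big)\,ds
+\Theta(t_i)\,\Delta_i\lambda+\Delta_i\Theta\,\Delta_i\lambda .
\end{split}
\end{equation}
The first line contributes at most $2\delta$ to (\ref{P2}).

By (\ref{close}), $|\ell^\nu-\lambda\ell-(1-\lambda)\ell'|\le C\eta+C|X^\nu-W|$. Also $E|\lambda(s)-\lambda_i|\le C_\eta\sqrt\delta$ on $[t_i,t_{i+1}]$. So the integrals in (\ref{split}) contribute at most $C\eta+C_\eta\sqrt\delta$.

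For the next term, It\^o's formula gives
\[
E\big|\Theta(t_i)E_i[\Delta_i\lambda]\big|\le C\,E\int_{t_i}^{t_{i+1}}|\Theta(t_i)|\Big(\phi'(Z(s))+Z(s)^2|\phi''(Z(s))|\Big)\,ds .
\]
By (\ref{P1}), both $Y$ and $Y'$ are close to values of the same Lipschitz function $V_{t_i}$. Hence
\[
|\Theta(t_i)|\le C|Z(s)|+C|Z(s)-Z(t_i)|+\vartheta_i,\qquad\vartheta_i\ge0,\quad E\vartheta_i\le2\delta .
\]
Use this bound against $\phi'$, and use $|\Theta|\le2M$ against $\phi''$. By (\ref{cutoff}),
\[
\sum_iE\big|\Theta(t_i)E_i[\Delta_i\lambda]\big|\le C\eta+C_\eta\sqrt\delta .
\]

It remains to bound the last term of (\ref{split}). Since $|x|=2x^+-x$, condition (\ref{P2}) gives
\[
E\sum_i|E_i[\Delta_iY]|\le2(\delta+T\|\cL\|_\infty)+2M\le C .
\]
Therefore
\[
E\sum_i(\Delta_iY)^2=E\big[Y(T)^2-Y(0)^2\big]-2E\sum_iY(t_i)E_i[\Delta_iY]\le C .
\]
The same bound holds for $Y'$, and hence for $\Theta$. By (\ref{cutoff}) we have $d\langle\lambda\rangle\le C\eta^2\,dt$, and the drift of $\lambda$ is bounded by $C_\eta$. So $E\sum_i(\Delta_i\lambda)^2\le C\eta^2+C_\eta\delta$. The Cauchy--Schwarz inequality now gives $E\sum_i|\Delta_i\Theta\,\Delta_i\lambda|\le C\eta+C_\eta\sqrt\delta$.
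\end{proof}

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$. The scalar problem (\ref{state})--(\ref{cost}) has a control $\widehat\mu\in\mathcal{R}$ with
\[
J(\widehat\mu)=\min_{\mu\in\mathcal{R}}J(\mu)=\inf_{u\in\mathcal{U}}J(u).
\]
Under every $\PP\in\cP$, the process $V_t(X^{\widehat\mu}(t))+R^{\widehat\mu}(t)$, indexed by the dyadic times, is a supermartingale. If the set
\[
\big\{(b(t,x,\xi),\gamma(t,x,\xi),r):\ \xi\in\A,\ r\ge\cL(t,x,\xi)\big\}
\]
is convex for all $(t,\omega,x)$, then $\widehat\mu$ can be taken strict.
\end{theorem}

\begin{proof}
\emph{Step 1: finite maxima.} Put $\eps_0=1$ and $\eps_{n+1}=\delta(\eps_n)$. Choose $\eps_{n+1}$-perfect controls $\mu^n$, with states $X^n$. For $m\le k$ we define an $\eps_m$-perfect control $\nu^{m,k}$ by downward induction on $m$. Start with $\nu^{k,k}=\mu^k$. Since $\mu^m$ and $\nu^{m+1,k}$ are both $\eps_{m+1}$-perfect, Lemma \ref{max} applies to them and gives $\nu^{m,k}$. Adding the errors,
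\begin{equation}\label{finitemax}
\Big\|X^{\nu^{m,k}}-\max_{m\le n\le k}X^n\Big\|\le\sum_{n\ge m}\eps_n\le2\eps_m .
\end{equation}

\emph{Step 2: the state.} For dyadic $t$, define
\[
\widehat X(t)=\limsup_{n\to\infty}X^n(t).
\]
Fix $\PP\in\cP$. All states satisfy $\|X^\mu\|\le C$, so the maxima in (\ref{finitemax}) are bounded in $L^2(\PP)$. They increase in $k$, and their limits decrease in $m$. Both limits therefore hold in $L^2(\PP)$. A diagonal choice gives $\eps_m$-perfect controls $\nu^m=\nu^{m,k(m)}$ with $X^{\nu^m}(t)\to\widehat X(t)$ in $L^2(\PP)$ for all dyadic $t$.

The coefficients are bounded, so the $\frac14$-H\"older norms of all states are bounded in $L^2(\PP)$. Hence $X^{\nu^m}$ converges in $L^2(\PP;C[0,T])$. The indices $k(m)$ depend on $\PP$, but $\widehat X$ does not. So, outside a polar set, $\widehat X$ extends continuously to $[0,T]$. We set $\widehat X=0$ on that polar set, and obtain a continuous $\mathbb{F}^{\cP}$-adapted process.

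\emph{Step 3: the control.} Using Lemma \ref{integral}, put
\[
S(t)=\widehat X(t)-\int_0^t\sigma(s,\widehat X(s))\cdot dB_s,\qquad
\widehat\beta(t)=\limsup_{n\to\infty}n\big(S(t)-S((t-1/n)^+)\big),
\]
with infinite values replaced by $0$. Among the probability measures $m$ on $\A$ that minimize $|f(t,\widehat X(t),m)-\widehat\beta(t)|$, select progressively one that minimizes $\cL(t,\widehat X(t),m)$. Call it $\widehat\mu_t$. This defines $\widehat\mu\in\mathcal{R}$ without reference to any $\PP$.

\emph{Step 4: optimality.} Fix $\PP$ and the controls $\nu^m$ of Step 2. Along a subsequence, the bounded processes $g(t,X^{\nu^m}(t),\nu^m_t)$ converge weakly in $L^2(dt\otimes\PP)$ to a pair $(\beta,\ell)$. By the Lipschitz condition, $g(t,\widehat X(t),\nu^m_t)$ has the same weak limit. These last processes take values in the compact convex sets $\operatorname{conv}g(t,\widehat X(t),\A)$. By Mazur's lemma, so does $(\beta,\ell)$.

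Passing to the limit in (\ref{reduced}) gives $S(t)=\int_0^t\beta\,ds$, so $\beta=\widehat\beta$ almost everywhere. The choice of $\widehat\mu$ then yields
\[
f(t,\widehat X(t),\widehat\mu_t)=\beta(t),\qquad\cL(t,\widehat X(t),\widehat\mu_t)\le\ell(t)\qquad dt\otimes\PP\text{-a.e.}
\]
In particular $\widehat X=X^{\widehat\mu}$ $\PP$-a.s.

Let $s<t$ be dyadic and let $H\in\cF_s$. For large $m$, both times are on the grid of $\nu^m$. By (\ref{P1}) and (\ref{P2}),
\[
E^{\PP}\Big[1_H\Big(V_t(X^{\nu^m}(t))-V_s(X^{\nu^m}(s))+\int_s^t\ell^{\nu^m}\,dr\Big)\Big]\le3\eps_m .
\]
Let $m\to\infty$ and use $\ell^{\widehat\mu}\le\ell$. This proves the supermartingale property. For $s=0$ and $t=T$ it says that the expected cost of $\widehat\mu$ under $\PP$ is at most $V_0(0)$. Since $\PP$ was arbitrary, Proposition \ref{value} shows that $\widehat\mu$ is optimal.

Finally, suppose that the convexity condition holds. For each $(\beta,\ell)\in\operatorname{conv}g(t,x,\A)$ there is then $\xi\in\A$ with $f(t,x,\xi)=\beta$ and $\cL(t,x,\xi)\le\ell$. So both minimizations in Step 3 can be made over $\A$.
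\end{proof}

\begin{remark}
Since the data are random, Theorem \ref{main} allows any number of further state variables, with or without memory, as long as the control does not affect them. The optimal control belongs to the class used in \cite{rc,ebrk}. We do not claim that it is quasi-continuous, and the proof does not cover costs that are merely continuous in $x$.
\end{remark}

\section{Delayed neutral terms and higher dimensions}\label{non}

In this section $G\ne0$. Fix a nonzero $a\in\Gamma$, and number the coordinates so that $a_{11}>0$. Let $\PP_0\in\cP$ be the law of a Brownian motion with covariance $a$. A \emph{sign} is a random variable with values in $\{-1,1\}$. The following fact goes back to \cite{tsi,yor}.

\begin{lemma}\label{tsirelson}
Let $r_n\downarrow0$. For each $n\ge1$, let $e_n$ be a sign that is a function of the increments of $B$ on $[r_{n+1},r_n]$ and has mean zero under $\PP_0$. There are no signs $s_n$, each $\PP_0$-a.s.\ equal to an $\cF_{r_n}$-measurable variable, such that $s_n=e_ns_{n+1}$ $\PP_0$-a.s.\ for all $n$.
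\end{lemma}

\begin{proof}
Suppose that such signs exist. By independence, $E^{\PP_0}[s_n]=0$. Let $\mathcal{G}_n$ be generated by the increments of $B$ after $r_n$. Then $E^{\PP_0}[s_1\mid\mathcal{G}_n]=e_1\cdots e_{n-1}E^{\PP_0}[s_n]=0$. The $\sigma$-fields $\mathcal{G}_n$ increase to $\sigma(B)$, so $s_1=0$, which is absurd.
\end{proof}

\subsection{Counterexamples with smooth deterministic data}

\begin{theorem}\label{counter}
Let $G\neq0$. For each system below there are deterministic smooth data, bounded with all their derivatives, such that $\cL\ge0$, $\Psi=0$ and
\[
\inf_{u\in\mathcal{U}}J(u)=0,\qquad J(\mu)>0\quad\text{for every }\mu\in\mathcal{R}.
\]
The cost has the form (\ref{cost}), and the initial data are zero.
\begin{description}
\item[$(i)$] The planar system with $T=1$, $\A=[-1,1]^2$ and
\[
dx=u_1\,dt+\sigma(t,x)\,dB^1,\qquad dy=u_2\,dt .
\]
\item[$(ii)$] The scalar neutral equation with $T=2$, $\A=[-1,1]$ and
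\[
d\left[X(t)-Q(t,X(t-1))\right]=u(t)\,dt+\sigma(t,X(t))\,dB^1_t .
\]
Here $Q$ can be taken arbitrarily small in any given $C^k$ norm.
\end{description}
\end{theorem}

\begin{proof}
$(i)$ \emph{The data.} Put $t_n=2^{-n}$ and $c_n=t_n/100$ for $n\ge1$. Divide $[t_{n+1},t_n]$ into six phases of equal length. We define $\sigma$ and an auxiliary function $q(t,x)$, put $z=y+q(t,x)$, and list conditions for each phase:
\[
\begin{array}{c|c|c|l}
\text{phase}&\sigma(t,x)&q(t,x)&\text{conditions}\\ \hline
1&\kappa(t)\sin(\pi x/c_n)&0&\xi_1=0\\
2&0&0&\xi_1=0\\
3&0&0&\xi_1=0,\ \xi_2=0,\ |z|=c_n\\
4&0&\kappa(t)\sin(2\pi x/c_n)&\xi_1=0,\ \xi_2=0,\ |z|\ge c_n\\
5&0&0&\xi_2=0\\
6&0&\kappa(t)\sin x&\xi_1=0,\ \xi_2=0,\ |x|=c_n,\ |z|\ge c_n
\end{array}
\]
In each phase, $\kappa$ is a smooth bump that is positive exactly in the interior of that phase. We take it smaller than $c_n$, and so small that the corresponding entry of the table has $C^n$ norm at most $2^{-n}$. Outside the phases we set $\sigma=q=0$. On $(3/4,1)$ we add the condition $x=0$.

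For each condition, take a nonnegative smooth function, bounded with all its derivatives, that vanishes exactly where the condition holds. Multiply it by a bump in time that is positive exactly in the interior of the relevant interval. Within $[t_{n+1},t_n]$, scale the product to have $C^n$ norm at most $2^{-n}$. Summing gives smooth functions $\cL_1(t,x,\xi_1)$ and $\cL_2(t,z,\xi_2)$ that vanish to infinite order at $t=0$ and $t=1$. Put
\[
\cL=\cL_1(t,x,\xi_1)+\cL_2(t,y+q(t,x),\xi_2).
\]
If $y=\pm c_n$, then, because $|q|<c_n$,
\begin{equation}\label{signtest}
|z|\ge c_n\quad\text{if and only if}\quad y\,q(t,x)\ge0 .
\end{equation}

\emph{The infimum is zero.} Fix $k$, and use the zero control until $t_{k+1}$, so that $x=y=0$ up to that time. On $[t_{n+1},t_n]$ with $n\le k$, act only in phases 2 and 5. Let $s_n$ be the sign of $\sin(2\pi x/c_n)$ at the end of phase 1, with $s_n=1$ if it vanishes. Move $y$ to $s_nc_n$ in phase 2, and move $x$ to $s_nc_n$ in phase 5.

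During phase 1, $x$ stays in $[-c_n,c_n]$, since $\sigma$ vanishes at $\pm c_n$. So each distance to be covered is at most $2c_n$, which is less than the length $t_n/12$ of a phase. Finally, bring $x$ to $0$ during $[1/2,3/4]$. By (\ref{signtest}), all conditions hold q.s.\ after $t_{k+1}$. The cost is thus at most $Ct_{k+1}$.

\emph{It is not attained.} Suppose that $J(\mu)=0$. Then $\PP_0$-a.s.\ the conditions on $\xi$ hold $\mu_t(d\xi)\,dt$-almost everywhere, and by continuity the conditions on the state hold throughout their phases. So $y$ equals a constant $s_nc_n$ during phases 3 to 6, where $s_n$ is a sign. By (\ref{signtest}), phase 6 forces $x(t_n)=s_nc_n$. In particular $s_n$ is $\PP_0$-a.s.\ $\cF_{t_n}$-measurable.

Let $\rho_n$ be the value at the end of phase 1 of the solution of $d\rho=\kappa(t)\sin(\pi\rho/c_n)\,dB^1$ with $\rho(t_{n+1})=c_n/2$. Under $\PP_0$ this solution is a deterministic time change of a diffusion in $(0,c_n)$ with smooth positive coefficient, so $\rho_n$ has no atoms. Its law is symmetric about $c_n/2$, as one sees by replacing $B$ with $-B$. Hence $e_n=\operatorname{sign}\sin(2\pi\rho_n/c_n)$ is a centered sign, and it depends only on the increments of $B$ on $[t_{n+1},t_n]$.

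Now $x(t_{n+1})=s_{n+1}c_n/2$ and $\sigma$ is odd in $x$. So $x=s_{n+1}\rho_n$ during phases 2 to 4. By (\ref{signtest}), phase 4 forces $s_n=e_ns_{n+1}$. This contradicts Lemma \ref{tsirelson}.

$(ii)$ For $t\le1$, keep $\sigma$ and put $Q=0$ and $\cL=\cL_1$. For $t\ge1$, put $\sigma=0$, $Q(t,\cdot)=q(t-1,\cdot)$ and $\cL(t,\cdot)=\cL_2(t-1,\cdot)$. These data are smooth, and $Q$ can be made small by scaling the bumps. For $t\in[0,1]$, let $x(t)=X(t)$ and $y(t)=\int_1^{1+t}\int_\A\xi\,\mu_s(d\xi)\,ds$. Then
\[
X(1+t)=x(1)+y(t)+q(t,x(t)).
\]
The controls constructed in $(i)$ give $x(1)=0$. Using their first component on $[0,1]$ and their second on $[1,2]$ shows that the infimum is zero. A control of cost zero also has $x(1)=0$, so that $X(1+t)=z(t)$. The contradiction in $(i)$ used only the adaptedness of $x$, and so it applies again.
\end{proof}

\begin{remark}
With $d=2$, example $(i)$ satisfies hypotheses (H1) and (H2) of \cite{rc}. It contradicts the existence assertion of their Theorem 4.2. The proof shows that even the problem under the single measure $\PP_0$ has no minimizer in $\mathcal{R}$. Example $(ii)$ shows that $|x(0)-y(0)|$ cannot be replaced by the supremum norm in the assumption of \cite{ebrk} on $Q$, however small the Lipschitz constant.
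\end{remark}

\subsection{The criterion for linear neutral systems}

Consider (\ref{linear}) with constant matrices, a deterministic continuous initial segment, and $0<\tau<T$. Let $\A$ be the closed unit ball of $\R^m$. We call a cost (\ref{cost}) \emph{admissible} if $\cL$ and $\Psi$ satisfy $(A_1)$, with $x\in\R^n$. In particular, admissible costs may be random.

\begin{theorem}\label{rank}
Let $G\ne0$. Every admissible cost for (\ref{linear}) has an optimal relaxed control if and only if $\operatorname{rank}[D,A_0D]\le1$ and $A_{-1}D=A_1D=0$.
\end{theorem}

\begin{proof}
Write $X=X^0+x$, where $X^0$ is the solution for the zero control. It is constructed path by path, and is continuous and $\mathbb{F}$-adapted. The process $x$ solves the equation without noise, with zero initial segment, driven by the mean of $\mu_t$. Translation by $X^0$ preserves admissibility, so we express costs in terms of $x$.

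If the rank is at most one, we can write $D=vc^{\top}$ with $A_0v=\lambda v$, taking $v=0$ when $D=0$. In that case define $y$ by
\begin{equation}\label{yeq}
\dot y=\lambda y+\int_\A c\cdot\xi\,\mu_t(d\xi),\qquad y(0)=0 .
\end{equation}

\emph{Sufficiency.} If also $A_{-1}v=A_1v=0$, then $x=vy$. All solutions of (\ref{yeq}) stay in one bounded set, so the drift can be truncated. Theorem \ref{main} applies to the scalar state $y$.

\emph{Necessity.} Put $t_n=2^{-n}\min(\tau,T-\tau)$ and $J_n=[t_{n+1},t_n]$ for $n\ge1$. Let $e_n$ be the sign of the increment of $B^1$ over $J_{n+1}$, with $\operatorname{sign}0=1$. It is available at the start of $J_n$.

In each of the two cases below we build an admissible cost with infimum zero, such that a control of cost zero produces signs $s_n$, $\PP_0$-a.s.\ $\cF_{t_n}$-measurable, with $s_n=e_ns_{n+1}$. This relation makes $s_n$ measurable already at $t_{n+1}$. Lemma \ref{tsirelson} with $r_n=t_{n+1}$ then excludes such a control.

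\emph{Case 1: the rank is at least two.} On $[0,\tau]$ the equation is $\dot x=A_0x+Du$. Its reachable subspace $\mathcal{E}$ has dimension at least two. For each $n$, any two points of $\mathcal{E}$ close enough to $0$ can be joined over $J_n$ by a control bounded by $1/2$. Choose points $p_n\in\mathcal{E}\setminus\{0\}$ so small that this applies on $J_n$ to $0$, $\pm p_{n+1}$ and $\pm p_n$. Let $x^{n,+}$ and $x^{n,-}$ be such trajectories from $p_{n+1}$ to $p_n$ and to $-p_n$.

We can arrange that they never vanish. Let $\bar x$ be one of them. Its zeros lie in the interior of an interval $[t',t'']$ that is interior to $J_n$. For $z\in\mathcal{E}$, take a trajectory $w_z$ that vanishes at both ends of $J_n$ and equals $e^{A_0(t-t')}z$ on $[t',t'']$, with a bounded control linear in $z$. The curve $t\mapsto-e^{-A_0(t-t')}\bar x(t)$ is Lipschitz, so its image is a null set of $\mathcal{E}$. For small $z$ outside this image, $\bar x+w_z$ has no zero and its control takes values in $\A$.

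Let $\zeta=x^{n,e_n}$ on $(t_{n+1},t_n]$. Take $\Psi=0$ and
\[
\cL(t,x)=1_{(0,t_1]}(t)\,\min\big(1,\ |x-\zeta(t)|,\ |x+\zeta(t)|\big).
\]
A controller can wait until $t_{k+1}$, steer to $p_k$ over $J_k$, and then follow $\zeta$ or $-\zeta$ on each later interval. This costs at most $t_k$, so the infimum is zero. If the cost is zero, continuity forces $x=\pm\zeta$ with a constant sign on each $(t_{n+1},t_n]$. Hence $x(t_n)=s_np_n$ with $s_n=e_ns_{n+1}$.

\emph{Case 2: the rank is one, and $A_{-1}v\ne0$ or $A_1v\ne0$.} For $t\le\min(2\tau,T)$ we have $x(t)=vy(t)+w(t-\tau)$, where $w=0$ at negative times and
\[
w(t)=A_{-1}v\,y(t)+\int_0^te^{A_0(t-s)}(A_0A_{-1}+A_1)v\,y(s)\,ds .
\]
Choose a linear form $\pi$ with $\pi v=1$, such that $\pi A_{-1}v\ne0$ if $A_{-1}v\ne0$, and $\pi A_1v\ne0$ otherwise.

Let $\rho_n(t)=\operatorname{dist}(t,\R\setminus J_n)$, and let $w_n(t)$ be the value of $e^{-\lambda t}\pi w(t)$ for $y=\rho_n$. It vanishes up to $t_{n+1}$. By the choice of $\pi$, it is strictly monotone on a short interval that starts at $t_{n+1}$ and lies in $J_n$. Choose $\theta_n<\theta'_n$ in the interior of that interval, and put
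\[
\alpha_{n,k}=w_k(\theta_n)-w_k(\theta'_{n+1}),\qquad k\ge n .
\]
These numbers are uniformly bounded, and $\alpha_{n,n}=w_n(\theta_n)\ne0$. By strict monotonicity we can choose $\theta'_{n+1}$ so that also $\alpha_{n,n+1}\ne0$. Take $\kappa_n>0$ decreasing so fast that
\begin{equation}\label{lacunary}
\sum_{k\ge n+2}\kappa_k|\alpha_{n,k}|<\kappa_{n+1}|\alpha_{n,n+1}|<\tfrac12\kappa_n|\alpha_{n,n}| .
\end{equation}
We also require $\sum_{k\ge n}\kappa_k\le\eps(\theta'_n-\theta_n)$, for a small constant $\eps$.

Impose the condition $(C_0)$ that $|\pi x|=\sum_k\kappa_k\rho_k$ on $[0,\tau]$. For $n\ge1$, impose the condition $(C_n)$ made of three requirements:
\begin{gather*}
\pi x(\tau+\theta'_{n+1})=0,\qquad\xi=0\ \text{ on }[\tau+\theta'_{n+1},\tau+\theta_n],\\
e_n\alpha_{n,n}\alpha_{n,n+1}\big(e^{-\lambda\theta_n}|\pi x(\tau+\theta_n)|-\kappa_n|\alpha_{n,n}|\big)\ge0 .
\end{gather*}
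Each requirement can be expressed by a running cost with values in $[0,1]$ and with a fixed Lipschitz constant in $x$. This is clear for those that hold on an interval. For one of the form $\pi x(t_*)\in K$, with $K$ closed and nonempty, use
\[
1_{\{t>t_*\}}\min\Big(1,\ \big(\operatorname{dist}(\pi x,K)-\Lambda_0(t-t_*)\big)^+\Big),
\]
where $\Lambda_0$ is a common Lipschitz constant of all trajectories $\pi x$. Sum these costs, with weight $2^{-n}$ for $(C_n)$, and take $\Psi=0$. The resulting cost is admissible.

Suppose that $y=\sum_ks_k\kappa_k\rho_k$ on $[0,\tau]$, where $|s_k|\le1$ and $s_n,s_{n+1}\in\{-1,1\}$. If the first two requirements of $(C_n)$ hold, then (\ref{yeq}) gives
\[
e^{-\lambda\theta_n}\pi x(\tau+\theta_n)=\sum_{k\ge n}s_k\kappa_k\alpha_{n,k}.
\]
By (\ref{lacunary}), the absolute value of this sum exceeds $\kappa_n|\alpha_{n,n}|$ if $s_ns_{n+1}\alpha_{n,n}\alpha_{n,n+1}>0$, and is strictly smaller otherwise. So the third requirement holds exactly when $s_n=e_ns_{n+1}$.

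A control of cost zero satisfies $(C_0)$. Hence $y$ has the above form, with $s_n$ the sign of $y$ inside $J_n$. It also satisfies every $(C_n)$, so it produces the forbidden signs.

It remains to see that the infimum is zero. Fix $k$. Put $s_n=0$ for $n>k$, $s_k=1$, and $s_n=e_ns_{n+1}$ for $n<k$. Follow the adapted path $y=\sum_ns_n\kappa_n\rho_n$ on $[0,\tau]$. Afterwards use the zero control, except on the intervals $[\tau+\theta_n,\tau+\theta'_n]$ with $2\le n\le k$, where $y$ is steered to $-\pi w(\theta'_n)$. The values of $y$ at both ends of such an interval are bounded by $C\sum_{j\ge n}\kappa_j$. So, for small $\eps$, all of this is done by a strict control with values in $\A$. Then $(C_0)$ holds after $t_{k+1}$, and $(C_n)$ holds for $1\le n<k$. The cost tends to zero as $k\to\infty$.
\end{proof}

\end{document}
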